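# GLOBALLY OPTIMAL MATRIX STABILITY: WHICH MULTIPLICITIES PERSIST?

Claude

*Autonomous unpublished manuscript*

**Key words:** spectral abscissa, global minimizer, eigenvalue multiplicity, Jordan block, isotropic subspace

**AMS Subject Classification:** Primary 15A18, 90C31; Secondary 15A29, 90C26, 93D15

**Abstract**

We ask which multiplicities the rightmost eigenvalues can have at a global minimizer of the spectral abscissa, for a nonempty open set of affine families of $n\times n$ matrices. For complex families with $k\ge1$ complex parameters we give a complete answer: $p$ distinct rightmost eigenvalues, with prescribed multiplicities summing to $N\le n$, occur exactly when
$$N-\tfrac{p+1}{2}\le k\le\min\{N-1,\,n-2\}.$$
The minimizer can then be made unique, with one Jordan block for each of these eigenvalues. Thus for $n\ge3$ a block of order $n-1$ persists at global minimizers, while a block of order $n$, known to persist at local minimizers, does not. For real families with $k\ge1$ real parameters, a block of order $n$ persists at global minimizers exactly when $n-1\le k\le n(n+1)/2-1$.

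## 1 Introduction

An eigenvalue of a square matrix $H$ is *active* if no eigenvalue has larger real part, and that real part is the *spectral abscissa* $\alpha(H)$. It governs the asymptotic decay of solutions of $u'=Hu$. Tuning a linear system for fastest decay therefore leads to minimizing $\alpha$ over a *family*
$$X(x)=D+Ax\qquad(x\in\mathbf F^k).$$
Here $\mathbf F$ is $\mathbf R$ or $\mathbf C$, the matrix $D$ lies in the space $\mathbf M^n$ of $n\times n$ matrices over $\mathbf F$, and $A:\mathbf F^k\to\mathbf M^n$ is $\mathbf F$-linear. We always assume $n\ge2$ and $k\ge1$.

Burke, Lewis and Overton [4] found a complex family with $n-1$ parameters whose global minimizer is a single Jordan block of order $n$. Their main theorem says that each nearby family has a sharp *local* minimizer with the same Jordan structure. They observe that this minimizer need not be global. Consider, for example,
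$$\begin{pmatrix}-x&1\\ x&-\epsilon x\end{pmatrix}.$$
For $\epsilon=0$ this is their family. For any $\epsilon>0$ the spectral abscissa tends to $-\infty$ as $x\to+\infty$. Our aim is to decide which multiple eigenvalues survive perturbation at *global* minimizers.

The *pattern* of a matrix is the list $(m_1,\dots,m_p)$ of algebraic multiplicities of its distinct active eigenvalues, ordered by increasing imaginary part. We write $N=\sum_jm_j\le n$. Given $\mathbf F$, $n$ and $k$, we use the following terms.

- A pattern *persists* if there is a nonempty open set of families $X$ such that $\alpha\circ X$ has a unique global minimizer $\bar x$, the matrix $X(\bar x)$ has that pattern, and each of its active eigenvalues has a single Jordan block.
- It *persists sharply* if, in addition, each of these families has a $\delta>0$ with $\alpha(X(x))\ge\alpha(X(\bar x))+\delta\|x-\bar x\|$ for all $x\in\mathbf F^k$.
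- It is *negligible* if the families having some global minimizer with that pattern, whatever the Jordan blocks, form a set of measure zero.

Our main result, Theorem 5.5, says that over $\mathbf C$ a pattern persists when

$$N-\frac{p+1}{2}\ \le\ k\ \le\ \min\{N-1,\ n-2\},\tag{1.1}$$

and is negligible otherwise. The case treated in [4] violates only the inequality $k\le n-2$. In that case almost every family is unbounded below, yet one extra row and column allow the block to persist globally.

Over $\mathbf R$ no extra row is needed. Theorem 5.6 says that the pattern $(m)$ persists when

$$m-1\ \le\ k\ \le\ \frac{m(m+1)}2+m(n-m)-1,\tag{1.2}$$

and is negligible otherwise. It also finds the least number of parameters for every real pattern with $N\ge3$.

The closest earlier work is the sequel [5] to [4]. It shows, under nondegeneracy conditions, that several active multiplicities at a critical point survive small perturbations. That result is local, as is the subdifferential analysis [6] behind it. Global results are known for affine families of polynomials: explicit solutions under one affine constraint [2], and bounds on the number of inactive roots for the root radius [7]. Our inequality $k\le N-1$ is an analogue of the latter. Our unboundedness argument uses a mechanism familiar from inverse eigenvalue problems [8, 9].

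The main work is constructing the complex examples. We build a family on which the traces of the matrix and of its square are constant, and which has no nilpotent direction. We then perturb the second trace by a quadratic form that singles out one matrix with a prescribed imaginary spectrum. Bounding eigenvalues by these two traces is an old idea [12]. After describing the example, we derive a smooth lower bound for $\alpha$, prove the necessary conditions, and finish with a perturbation argument.

## 2 The basic example

We use Euclidean norms, and $c$ denotes various positive constants. The matrix units are $E_{ij}$, and $J=\sum_iE_{i,i+1}$ is the nilpotent Jordan block. A family $D+Ax$ is *coercive* if $\alpha(Ax)>0$ for all $x\ne0$.

**Lemma 2.1 (Coercivity)** *If $X$ is coercive, there are $c,R>0$ such that $\alpha(Y(x))\ge c\|x\|$ for all $\|x\|\ge R$ and all families $Y$ near $X$. If moreover $0$ is the only global minimizer of $\alpha\circ X$, and $U$ is a neighbourhood of $0$, then for $Y$ near $X$ the minimum of $\alpha\circ Y$ is attained, and only in $U$.*

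**Proof** For $Y(x)=D'+A'x$ we have
$$\alpha(Y(x))=\|x\|\,\alpha\big(D'/\|x\|+A'x/\|x\|\big).$$
The first claim follows from continuity of $\alpha$ and compactness of the unit sphere. The second then follows from uniform convergence on bounded sets. ∎

For the rest of this section $\mathbf F=\mathbf C$ and $n\ge3$. Vectors in $\mathbf C^{n-2}$ are indexed by $3,\dots,n$.

**Lemma 2.2 (Isotropic subspace)** *There is a linear map $B:\mathbf C^{n-2}\to\mathbf M^n$, taking real vectors to real matrices, such that:*

(a) $\operatorname{tr}Bx=\operatorname{tr}JBx=\operatorname{tr}J^TBx=\operatorname{tr}(Bx)^2=0$ *for all $x$;*

(b) *$Bx$ is nilpotent only for $x=0$;*

(c) *the map $x\mapsto(\operatorname{tr}J^{l-1}Bx)_{l=3}^n$ is invertible.*

**Proof** The bilinear form $\operatorname{tr}HH'$ is nondegenerate on $\mathbf M^n$ and on the span of $I,J,J^T$. It is therefore nondegenerate on the orthogonal complement $W$ of that span, which has dimension $n^2-3$. By Witt's theorem, the connected group $SO(W)$ acts transitively on the quadric $\mathcal Q=\{\operatorname{tr}H^2=0\}$ in the projective space $\mathbf P(W)$. This quadric has dimension $n^2-5$.

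The nonzero nilpotent matrices in $W$ define a closed subvariety $\mathcal Z$ of $\mathcal Q$. The traceless diagonal matrices lie in $W$ and define a projective subspace of dimension $n-2$ disjoint from $\mathcal Z$. The projective dimension theorem gives $\dim\mathcal Z\le n^2-n-3$.

The map $B_0x=\sum_{l=3}^nx_lE_{l1}$ satisfies (a) and (c). Its range defines a subvariety $\mathcal Y\subset\mathcal Q$ of dimension $n-3$, so
$$\dim\mathcal Y+\dim\mathcal Z<\dim\mathcal Q.$$
Kleiman's theorem [10] says that, for a transitive action of a connected algebraic group, this inequality implies $g\mathcal Y\cap\mathcal Z=\emptyset$ for all $g$ in a nonempty Zariski open set. For such $g\in SO(W)$, the map $gB_0$ satisfies (a) and (b). Condition (c) is also Zariski open in $g$, and holds at the identity.

Finally, the real elements of $SO(W)$ are Zariski dense. Indeed, a polynomial vanishing on them vanishes on the exponential of the real Lie algebra, and hence near the identity of the complex group. We can therefore take $B=gB_0$ with $g$ real. ∎

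Fix such a map $B$.

**Lemma 2.3 (Real spectra)** *Let $z_1,\dots,z_n$ be real numbers with sum zero. There is a real matrix $Z_0$ with these eigenvalues, outside the range of $B$, and a complex quadratic form $Q$ on $\mathbf C^{n-2}$, such that $Z(y)=Z_0+By$ has the following properties:*

(a) *$\operatorname{tr}Z(y)=0$, and $\operatorname{tr}Z(y)^2$ is constant;*

(b) *the map $\Phi(y)=(\operatorname{tr}Z(y)^l)_{l=3}^n$ has invertible derivative at $0$;*

(c) *$\operatorname{Re}Q$ is positive definite on $\mathbf R^{n-2}$, and $\operatorname{Re}Q(y)\ne0$ whenever $y\neq0$ and $Z(y)$ has real spectrum.*

**Proof** By Lemma 2.2(b) and homogeneity, the spectral radius of $H+Bx$ tends to infinity with $\|x\|$, uniformly for bounded $H$. In particular, the algebraic set
$$F=\{x:J+Bx\text{ is nilpotent}\}$$
is bounded, and hence finite. The forms $Q$ with $\operatorname{Re}Q$ positive definite on $\mathbf R^{n-2}$ make up a nonempty open set. For each $x\ne0$, the equation $\operatorname{Re}Q(x)=0$ defines a real hyperplane of forms. We can thus choose $Q$ in that open set with $\operatorname{Re}Q\ne0$ on $F\setminus\{0\}$.

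For small $\rho\ge0$ define
$$H_\rho(x)=J+\frac{\rho^2\sum_iz_i^2}{2(n-1)}J^T+Bx,\qquad \Phi_\rho(x)=(\operatorname{tr}H_\rho(x)^l)_{l=3}^n.$$
Then $\operatorname{tr}H_\rho(x)=0$ and $\operatorname{tr}H_\rho(x)^2=\rho^2\sum_iz_i^2$ for all $x$. By Lemma 2.2(c), $\Phi_0'(0)$ is invertible. Hence there is an open ball $V$ about $0$ on which every $\Phi_\rho$, for small $\rho$, is injective with invertible derivative. The real implicit function theorem gives real points $x_\rho\to0$ with $\Phi_\rho(x_\rho)=(\rho^l\sum_iz_i^l)_{l=3}^n$. By Newton's identities, $H_\rho(x_\rho)$ has eigenvalues $\rho z_i$.

We claim that for small $\rho>0$, if $H_\rho(x)$ has real spectrum and $x\ne x_\rho$, then $\operatorname{Re}Q(x-x_\rho)\ne0$.

If $x\in V$, then $\Phi_\rho$ takes the same value at $x$ and at its complex conjugate. So $x$ is real and the claim holds. Suppose the claim fails at points outside $V$, along a sequence $\rho\to0$. The corresponding eigenvalues are real and their squares sum to $\rho^2\sum_iz_i^2$, so they tend to zero. The points are therefore bounded. Any cluster point lies in $F\setminus\{0\}$ and satisfies $\operatorname{Re}Q=0$, a contradiction.

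Now fix a small $\rho>0$ and put $Z(y)=\rho^{-1}H_\rho(x_\rho+\rho y)$. Properties (a)–(c) follow. Since $\operatorname{tr}J^TZ_0\ne0$, the matrix $Z_0$ is outside the range of $B$. ∎

Write $Q(y)=\sum_{j,l}q_{jl}y_jy_l$. The traceless matrices $Z_0,Be_3,\dots,Be_n$ are linearly independent, and the trace form is nondegenerate on traceless matrices. So there are traceless matrices $C_l$ with $\operatorname{tr}Z_0C_l=0$ and $2\operatorname{tr}\big((Be_j)C_l\big)=q_{jl}$. Put $Cy=\sum_ly_lC_l$. Our example is

$$X(y)=iZ(y)+\epsilon Cy.\tag{2.4}$$

It is traceless, and it satisfies

$$\operatorname{Im}\operatorname{tr}X(y)^2=\epsilon\operatorname{Re}Q(y)+\epsilon^2\operatorname{Im}\operatorname{tr}(Cy)^2.\tag{2.5}$$

**Theorem 2.6 (Basic example)** *For all small $\epsilon>0$, the family (2.4) is coercive and $0$ is its only global minimizer. Furthermore $\alpha(X(0))=0$, and $\alpha(X(y))\ge c\epsilon\|y\|^2$ near $0$.*

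**Proof** Suppose $\alpha(iBy)\le0$. The eigenvalues of $iBy$ sum to zero, so they are imaginary. Their squares also sum to zero, so they vanish, and hence $y=0$. Thus $iZ$ is coercive, and so is $X$ for small $\epsilon$.

Put $a(y)=\alpha(X(y))$. Since $X(y)$ is traceless, $a(y)\ge0$, and all eigenvalues have real part in $[-(n-1)a(y),a(y)]$. By Lemma 2.1 we need only consider $y$ in a ball independent of $\epsilon$. There the eigenvalues are uniformly bounded, so
$$\operatorname{Im}\operatorname{tr}(-iX(y))^l=O(a(y))\qquad(2\le l\le n).$$
Here and below the implied constants are independent of $\epsilon$. Using (2.5) we deduce

$$\epsilon\operatorname{Re}Q(y)=O\big(a(y)+\epsilon^2\|y\|^2\big),\qquad \operatorname{Im}\Phi(y)=O\big(a(y)+\epsilon\|y\|\big).\tag{2.7}$$

Choose an open ball $U$ about $0$ on which $\Phi$ is bi-Lipschitz. As $\Phi$ commutes with conjugation, $\operatorname{Im}y=O(\|\operatorname{Im}\Phi(y)\|)$ on $U$. Positive definiteness of $\operatorname{Re}Q$ on real vectors gives

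$$\operatorname{Re}Q(y)\ge c\|y\|^2-O(\|\operatorname{Im}y\|^2).\tag{2.8}$$

Combining these estimates, and using boundedness of $a$, yields $\epsilon\|y\|^2=O(a(y)+\epsilon^2\|y\|^2)$ on $U$. For small $\epsilon$ this is the required growth.

Finally, suppose that $a$ vanishes at points outside $U$, along a sequence $\epsilon\to0$. A cluster point $y$ is nonzero, and $Z(y)$ has real spectrum. The first estimate in (2.7) gives $\operatorname{Re}Q(y)=0$, contradicting Lemma 2.3(c). ∎

## 3 Clusters and smooth minorants

Fix $D\in\mathbf M^n$ and a list $\lambda_1,\dots,\lambda_p$ of some of its distinct active eigenvalues, ordered by increasing imaginary part. Let their multiplicities be $m_1,\dots,m_p$. If $\mathbf F=\mathbf R$, we require the list to be closed under conjugation. We make no assumption about Jordan blocks.

A matrix $H$ near $D$ has a *cluster* of $m_j$ eigenvalues near each $\lambda_j$. Let $\mu_j(H)$ be the mean of this cluster, and put
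$$\sigma_{jl}(H)=\sum_{\lambda\text{ in cluster }j}(\lambda-\mu_j(H))^l .$$
These functions are analytic, as their contour integral representations show.

Let $G(H)$ be the vector with components $\operatorname{Re}(\mu_j-\mu_p)$, for $j<p$, and $\sigma_{jl}$, for $2\le l\le m_j$. If $\mathbf F=\mathbf R$, we discard the redundant components with $\operatorname{Im}\lambda_j<0$, and note that $\sigma_{jl}$ is real when $\lambda_j$ is real. Then $G$ maps into $\mathbf R^r$, where

$$r=\begin{cases}2N-p-1&(\mathbf F=\mathbf C),\\ N-1-\lfloor p/2\rfloor&(\mathbf F=\mathbf R).\end{cases}\tag{3.1}$$

By Newton's identities, $G(H)=0$ exactly when each cluster is a single point and these points have equal real parts.

We compare $\alpha$ with smooth functions of the form

$$L=\sum_{j=1}^p\operatorname{Re}(t_j\mu_j+\theta_j\sigma_{j2}),\qquad t_j>0,\quad\sum_jt_j=1,\quad\operatorname{Re}\theta_j\ge0.\tag{3.2}$$

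The next estimate is a quantitative form of part of Burke and Overton's description of the regular subgradients of $\alpha$ [6].

**Lemma 3.3 (Minorant)** *If $\operatorname{Re}\theta_j>0$ for all $j$, then $\alpha\ge L+c\|G\|$ near $D$.*

**Proof** Put $d=\sum_jt_j(\alpha-\operatorname{Re}\mu_j)\ge0$, and let $e$ be the sum of $|\lambda-\mu_j|^2$ over all clusters. Within cluster $j$, the numbers $\alpha-\operatorname{Re}\lambda$ are nonnegative with mean $\alpha-\operatorname{Re}\mu_j$. Hence each of them is $O(d)$. Writing $\lambda-\mu_j=u+iv$, we get $u=O(d)$ and
$$-\operatorname{Re}\big(\theta_j(u+iv)^2\big)=(u^2+v^2)\operatorname{Re}\theta_j-2u^2\operatorname{Re}\theta_j+2uv\operatorname{Im}\theta_j .$$
Summing gives $\alpha-L\ge d+ce-O(d\sqrt e)$, which is at least $d/2+ce$ near $D$. On the other hand, $\|G\|=O(d+e)$. ∎

We call a family $X$ with $X(0)=D$ *certified*, for the given list of eigenvalues, if the following two conditions hold.

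(i) $X$ is coercive, $0$ is its only global minimizer, and $\alpha(X(x))\ge\alpha(D)+c\|x\|^2$ near $0$.

(ii) For some $L$ of the form (3.2), the derivative $(L\circ X)'(0)$ vanishes and the Hessian $(L\circ X)''(0)$ is positive definite on $\ker(G\circ X)'(0)$.

All derivatives here are over $\mathbf R$. Both conditions survive restriction to a subspace of the parameters. When $\alpha(D)=0$, they also survive adding a constant direct summand $-I$.

**Example 3.4 (Complex families)** Let $n\ge3$, and take any pattern for which $m_0=n-N$ is $0$ or $1$. Choose real numbers $\omega_0<\omega_1<\dots<\omega_p$ with $\sum_{j=0}^pm_j\omega_j=0$. Form the family (2.4), with $Z_0$ having the eigenvalue $\omega_j$ with multiplicity $m_j$. We show that for small $\epsilon>0$ it is certified for $i\omega_1,\dots,i\omega_p$.

Condition (i) is Theorem 2.6. For (ii), put
$$T=2\sum_{j=1}^pm_j(\omega_j-\omega_0),\qquad t_j=2m_j(\omega_j-\omega_0)/T,\qquad\theta_j=-i/T.$$
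If $m_0=1$, let $\mu_0$ denote the simple eigenvalue near $i\omega_0$. If $m_0=0$, omit all terms with $j=0$ below. Expand $\operatorname{tr}(X(y)-i\omega_0I)^2$ by clusters and take imaginary parts. Since $\operatorname{tr}X(y)=0$, this gives
$$T\,L(X(y))=\operatorname{Im}\operatorname{tr}X(y)^2-\sum_{j=0}^pm_j\operatorname{Im}(\mu_j-i\omega_j)^2.$$
By (2.5), the derivative of $L\circ X$ at $0$ vanishes.

Take a nonzero $y\in\ker(G\circ X)'(0)$, and use dots for derivatives at $0$ in the direction $y$. Then $\dot\sigma_{jl}=0$, and the numbers $\operatorname{Re}\dot\mu_j$ for $j\ge1$ are equal. Their common value is $\dot L=0$. The trace is constant, so $\operatorname{Re}\dot\mu_0=0$ too. Thus every $\dot\mu_j^2$ is real, and the last sum above contributes nothing to the second derivative in the direction $y$.

Next, each $\operatorname{tr}(-iX)^l$ is a polynomial with real coefficients in the quantities $-i\mu_j$ and $(-i)^h\sigma_{jh}$, for $2\le h\le m_j$. Its derivative in the direction $y$ is therefore real. For $l=3,\dots,n$ these derivatives form the vector $\Phi'(0)y+O(\epsilon\|y\|)$. Since $\Phi'(0)$ is real and invertible, $\operatorname{Im}y=O(\epsilon\|y\|)$. Now (2.5) and (2.8) give
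$$\tfrac T2\,(L\circ X)''(0)[y,y]=\epsilon\operatorname{Re}Q(y)+O(\epsilon^2\|y\|^2)>0$$
for small $\epsilon$, uniformly in $y$. This proves (ii).

**Example 3.5 (One real eigenvalue)** Let $\mathbf F=\mathbf R$ and $1\le m\le n$. Consider
$$X(x)=\begin{pmatrix}S&K\\K^T&-I\end{pmatrix},\qquad x=(S,K),$$
where $S$ is traceless and symmetric of order $m$, and $K$ is an arbitrary $m\times(n-m)$ matrix. The number of parameters is the upper bound in (1.2). We show that $X$ is certified for the eigenvalue $0$, of multiplicity $m$.

A nonzero traceless symmetric matrix has a positive eigenvalue, so $X$ is coercive. If $X(x)$ is negative semidefinite, then $S=0$ and hence $K=0$. So $0$ is the only global minimizer.

For small $x$, the invariant subspace of the cluster is the graph of an analytic matrix function $P$ with $P(0)=0$ and $K^T-P=P(S+KP)$. The cluster is thus the spectrum of
$$S+KP=S+KK^T+O(\|x\|^3).$$
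With $t_1=\theta_1=1$ we obtain
$$L(X(x))=\|K\|^2/m+\|S\|^2+O(\|x\|^3).$$
This proves (ii), and Lemma 3.3 gives the growth in (i).

**Example 3.6 (Conjugate pairs)** Let $\mathbf F=\mathbf R$, and take a *symmetric* pattern, meaning $m_j=m_{p+1-j}$ for all $j$. Let $\Omega$ be a real skew-symmetric matrix of order $N$ with this pattern. Put $X(S)=\Omega+S$, where $S$ ranges over the traceless real symmetric matrices commuting with $\Omega$.

A conjugate pair of multiplicity $m$ contributes $m^2\ge2m-1$ parameters. A real eigenvalue of multiplicity $m$ contributes $m(m+1)/2\ge m$. Allowing for the trace, there are at least $r$ parameters.

Since $\alpha(X(S))=\alpha(S)\ge c\|S\|$, condition (i) holds. With $t_j=m_j/N$ and $\theta_j=1$ we have
$$L(X(S))=\|S\|^2-\sum_jm_j(\operatorname{Re}\mu_j)^2.$$
The functions $\operatorname{Re}\mu_j$ are linear in $S$ and satisfy $\sum_jm_j\operatorname{Re}\mu_j=0$. They therefore vanish on $\ker(G\circ X)'(0)$, so (ii) holds.

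## 4 Obstructions

The sets in this section are semialgebraic, and hence measurable. We use the elementary dimension theory of such sets [3].

**Proposition 4.1 (Too few parameters)** *A pattern is negligible if $\dim_{\mathbf R}\mathbf F^k<r$, with $r$ given by (3.1).*

**Proof** The characteristic polynomial of a matrix with the given pattern is determined by the common real part of its active roots, their imaginary parts, and a monic factor of degree $n-N$. Over $\mathbf R$, only the positive imaginary parts are needed. These polynomials thus form a set of real codimension at least $r$.

Each polynomial corresponds to finitely many similarity classes, of dimension at most $n^2-n$ over $\mathbf F$. So the set $\Sigma$ of matrices with the pattern has real codimension at least $r$. For fixed $A$, the family meets $\Sigma$ only if $D\in\Sigma-A\mathbf F^k$, a set of positive codimension. Fubini's theorem completes the proof. ∎

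To *tilt* a family $X$ by a real-linear functional $\ell$ is to replace it by $X(x)-\hat\ell(x)I$, where $\hat\ell$ is the $\mathbf F$-linear functional with real part $\ell$. Tilting subtracts $\ell$ from $\alpha\circ X$. Near $0$, it also subtracts $\ell$ from $L\circ X$ and leaves $G\circ X$ unchanged.

**Lemma 4.2 (Uniqueness)** *Almost every family has at most one global minimizer.*

**Proof** Fix $X$ and put $f=\alpha\circ X$. Every minimizer of $f-\ell$ is a subgradient at $\ell$ of the convex conjugate $f^*$. A convex function is differentiable almost everywhere in the interior of its domain [11, Theorem 25.5], and the boundary of the domain has measure zero. So almost every tilt of $X$ has at most one minimizer. Now apply Fubini's theorem. ∎

We need the following standard form of the open mapping theorem. If $\psi$ is a holomorphic map from a neighbourhood of $w\in\mathbf C^a$ to $\mathbf C^b$, with $a\ge b$, and $w$ is isolated in its fibre, then $\psi$ maps neighbourhoods of $w$ onto neighbourhoods of $\psi(w)$.

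**Proposition 4.3 (Too many parameters)** *Over $\mathbf C$, a pattern is negligible if $k\ge N$. Over $\mathbf R$, the pattern $(m)$ is negligible if $k$ exceeds the upper bound in (1.2).*

**Proof** Let $\bar x$ be a global minimizer with the pattern. By Lemma 4.2 it suffices to find a second minimizer.

In the complex case, for $x$ near $\bar x$, let $\psi(x)\in\mathbf C^N$ list the coefficients of the monic polynomial whose roots are the $N$ eigenvalues near the active ones. This map is holomorphic. The remaining eigenvalues keep real parts below $\alpha(X(\bar x))$. If $\bar x$ were isolated in its fibre, we could move all $N$ roots to the left, contradicting minimality. So the fibre contains other points near $\bar x$, and they are minimizers too.

In the real case the active eigenvalue $\lambda$ is real. Choose a real basis in which $X(\bar x)$ is block diagonal, with first block $\lambda I$ plus a strictly upper triangular matrix of order $m$. The matrices
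$$\begin{pmatrix}tI+T&*\\0&*\end{pmatrix}\qquad(t\in\mathbf R,\ T\text{ strictly upper triangular})$$
form a subspace whose codimension is the upper bound in (1.2). So it contains $Az$ for some $z\ne0$. Then $\alpha(X(\bar x+sz))=\lambda+st$ for all small real $s$. Minimality forces $t=0$, which gives further minimizers. ∎

**Proposition 4.4 (Unboundedness)** *Suppose $\mathbf F=\mathbf C$ and $k\ge n-1$. For all $A$ in an open set of full measure, $\inf_x\alpha(D+Ax)=-\infty$ for every $D$.*

**Proof** Given any $A$, map $(x,z)\in\mathbf C^{k+1}$ to the $n$ coefficients of the characteristic polynomial of $Ax+zI$. Either this matrix is nilpotent for some $(x,z)\ne0$, or the open mapping theorem gives a point where its eigenvalues are $i\delta,0,\dots,0$, with $\delta>0$.

In both cases $x\ne0$ and the spectrum of $Ax$ lies on a vertical line. Hence $\alpha(-Ax)=-\alpha(Ax)$. After an arbitrarily small tilt, one of these two numbers is negative.

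The maps $A$ with $\alpha(Ax)<0$ for some $x$ are therefore dense. They form an open semialgebraic set, so its complement has measure zero. For such $A$ and $x$,
$$\alpha(D+sAx)=s\,\alpha(Ax+D/s)\to-\infty\qquad(s\to+\infty).\qquad∎$$

## 5 Perturbation

It remains to pass from one certified family to an open set of families. The following lemma supplies transversality.

**Lemma 5.1** *Let $\Gamma:\mathbf F^q\to\mathbf R^r$ be real-linear and onto, and suppose $r\le\dim_{\mathbf R}\mathbf F^k$. Then $\Gamma A$ is onto for a dense set of $\mathbf F$-linear maps $A:\mathbf F^k\to\mathbf F^q$.*

**Proof** Failure is a real algebraic condition on $A$, so one example suffices. An example clearly exists if $\mathbf F=\mathbf R$ or $q\le k$. Otherwise we use induction on $q$.

The restriction of $\Gamma$ to a complex hyperplane $(\mathbf Cv)^\perp$ fails to be onto only if $\mathbf Cv$ meets the range of the real adjoint $\Gamma^*$ nontrivially. Such vectors $v$ have the form $e^{i\phi}w$ with $w$ in that range. They lie in a set of real dimension at most $r+1<2q$. So $\Gamma$ is onto on some complex hyperplane. ∎

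**Theorem 5.2 (Global minima persist)** *Suppose a family with $k$ parameters is certified for eigenvalues of multiplicities $m_1,\dots,m_p$, and $r\le\dim_{\mathbf R}\mathbf F^k$. Then the pattern $(m_1,\dots,m_p)$ persists. If $r=\dim_{\mathbf R}\mathbf F^k$, it persists sharply.*

**Proof** Let the family be $X(x)=D+Ax$, and let $L$ be as in (ii).

*Step 1: we may assume $\operatorname{Re}\theta_j>0$ for all $j$.* Define $L_1$ by replacing each $\theta_j$ with $\theta_j+1$, and put $\ell=(L_1\circ X)'(0)$. By Lemma 3.3, $\alpha\ge L_1$ near $D$, with equality at $D$. Hence for small $\gamma>0$,
$$\begin{aligned}\alpha(X(x))-\gamma\ell(x)&\ge(1-\gamma)\big(\alpha(D)+c\|x\|^2\big)+\gamma\big(L_1(X(x))-\ell(x)\big)\\&\ge\alpha(D)+\tfrac c2\|x\|^2\end{aligned}$$
on a ball independent of $\gamma$. By Lemma 2.1, the tilt of $X$ by $\gamma\ell$ satisfies (i) for small $\gamma$. It satisfies (ii) with the function $(1-\gamma)L+\gamma L_1$, whose coefficients are $\theta_j+\gamma$. We replace $X$ and $L$ accordingly.

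*Step 2: a sufficient condition for global optimality.* By (ii), we can choose $M$ so large that $\Lambda=L+M\|G\|^2$ has $(\Lambda\circ X)''(0)$ positive definite. Write $\Lambda_\eta=\Lambda+\langle\eta,G\rangle$ for $\eta\in\mathbf R^r$.

Lemmas 2.1 and 3.3, with continuity, give a closed ball $U$ about $0$, an open neighbourhood $\mathcal N$ of $X$, and a constant $c>0$, such that every $Y\in\mathcal N$ has these properties:

- the minimum of $\alpha\circ Y$ is attained, and only in $U$;
- $\alpha\ge\Lambda+2c\|G\|$ on $Y(U)$;
- $\Lambda_\eta\circ Y$ has positive definite Hessian on $U$ whenever $\|\eta\|\le c$.

Suppose that $Y\in\mathcal N$, $\bar x\in U$ and $\|\eta\|\le c$ satisfy

$$\nabla(\Lambda_\eta\circ Y)(\bar x)=0,\qquad G(Y(\bar x))=0.\tag{5.3}$$

Suppose also that the eigenvalues of $Y(\bar x)$ outside the clusters are inactive. Then $Y(\bar x)$ has the required pattern, and $\alpha(Y(\bar x))=\Lambda_\eta(Y(\bar x))$. For $x\in U\setminus\{\bar x\}$, strict convexity gives

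$$\alpha(Y(x))\ge\Lambda_\eta(Y(x))+c\|G(Y(x))\|>\alpha(Y(\bar x))+c\|G(Y(x))\|.\tag{5.4}$$

So $\bar x$ is the unique global minimizer.

*Step 3: solving (5.3).* In the Jordan form of $D$ (the real Jordan form if $\mathbf F=\mathbf R$), join the blocks of each $\lambda_j$ by small nonzero superdiagonal entries. Also shift all the unlisted eigenvalues slightly to the left. This produces matrices $\tilde D$ arbitrarily near $D$, whose active eigenvalues are exactly $\lambda_1,\dots,\lambda_p$, each with a single Jordan block.

The derivative $G'(\tilde D)$ is onto. To see this we use the perturbations of Arnold's normal form [1]. Add $sE_{l1}$ to the block $\lambda_jI+J$, and over $\mathbf R$ make the conjugate change in the conjugate block. To first order, this changes only $\mu_j$ if $l=1$, by $s/m_j$. If $l\ge2$, it changes only $\sigma_{jl}$, by $ls$. Here $s$ is complex, unless $\mathbf F=\mathbf R$ and $\lambda_j$ is real.

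By Lemma 5.1, there are maps $\tilde A$ arbitrarily near $A$ with $G'(\tilde D)\tilde A$ onto. Tilt the family $\tilde D+\tilde Ax$ by the functional $\Lambda'(\tilde D)\tilde A$. This functional is as small as we please, because $\Lambda'(D)A=0$. We obtain a family $\tilde X\in\mathcal N$ for which $(\bar x,\eta)=(0,0)$ solves (5.3).

The Jacobian of (5.3) with respect to $(\bar x,\eta)$ at this solution is
$$\begin{pmatrix}(\Lambda\circ\tilde X)''(0)&\Gamma^*\\ \Gamma&0\end{pmatrix},\qquad\Gamma=G'(\tilde D)\tilde A.$$
It is invertible, since the Hessian is positive definite and $\Gamma$ is onto. As in classical sensitivity analysis, the implicit function theorem now gives a small solution $(\bar x,\eta)$ for every $Y$ near $\tilde X$.

The matrix $Y(\bar x)$ is near $\tilde D$, so the eigenvalues outside the clusters stay inactive. Each $Y(\bar x)-\mu_jI$ has rank at least $n-1$, so each active eigenvalue has one Jordan block. By Step 2, the pattern persists.

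If $r=\dim_{\mathbf R}\mathbf F^k$, then $G\circ Y$ is a local diffeomorphism at $\bar x$. So (5.4) gives linear growth near $\bar x$. Uniqueness of the minimizer and Lemma 2.1 extend this growth to all of $\mathbf F^k$. ∎

**Theorem 5.5 (Complex families)** *Let $\mathbf F=\mathbf C$, $n\ge2$ and $k\ge1$. A pattern $(m_1,\dots,m_p)$ with sum $N\le n$ persists if*
$$N-\frac{p+1}2\le k\le\min\{N-1,\ n-2\},$$
*and is negligible otherwise. When these inequalities hold with equality on the left, it persists sharply.*

**Proof** If any of the inequalities fails, the pattern is negligible by Proposition 4.1, 4.3 or 4.4.

Suppose they all hold, and put $n'=\min\{n,N+1\}$. Then $n'-N\in\{0,1\}$ and $1\le k\le n'-2$. Example 3.4 gives a certified family of order $n'$ with $n'-2$ parameters. Restrict it to a subspace of dimension $k$, and add a direct summand $-I$ of order $n-n'$. The left-hand inequality says $r\le2k$, so Theorem 5.2 applies. ∎

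**Theorem 5.6 (Real families)** *Let $\mathbf F=\mathbf R$, $n\ge2$ and $k\ge1$.*

(a) *For $1\le m\le n$, the pattern $(m)$ persists if (1.2) holds, and is negligible otherwise. It persists sharply if $k=m-1$.*

(b) *A symmetric pattern with $3\le N\le n$ persists sharply for $k=N-1-\lfloor p/2\rfloor$, and is negligible for smaller $k$.*

**Proof** The negligibility claims are Propositions 4.1 and 4.3. For persistence, restrict Example 3.5 or 3.6 to a subspace of dimension $k$. In case (b), also add a direct summand $-I$ of order $n-N$. Then apply Theorem 5.2. ∎

Specializing to one active eigenvalue gives the global counterpart of the main theorem of [4].

**Corollary 5.7 (Large Jordan blocks)** *Let $2\le m\le n$. With $m-1$ parameters, the pattern $(m)$ persists sharply over $\mathbf R$, and also over $\mathbf C$ if $m<n$. Over $\mathbf C$, the pattern $(n)$ is negligible for every number of parameters.*

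The classification is complete over $\mathbf C$. Over $\mathbf R$ we have not determined the largest number of parameters for which a pattern with nonreal active eigenvalues persists.
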